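\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\def\a{\alpha}
\def\g{\gamma}
\def\e{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\fdd}{\stackrel{f.d.d.}{\longrightarrow}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{The phase diagrams of linear processes\\ with tapered Pareto innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partial sum process of a linear process with a fixed square summable filter and Pareto innovations of index $0<\a<2$, tapered at the level $n^\g$. Suppose that a nondegenerate, stochastically continuous limit exists for almost every $\g>0$. We determine, up to null sets, all the ways in which the stability index and the Hurst index of the limit can depend on $\g$, and construct a filter for each of them. In particular, a single transition from fractional Brownian motion of index $H_0$ to $\a$-stable limits can take place at $\g_c$ if and only if $1/\a\le \g_c\le 2(\max(1,1/\a)-H_0)/(2-\a)$. Gaussian limits can also return after a stable phase, and then their Hurst index is strictly smaller.
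\end{abstract}

\section{Introduction and formulation of the results}

Chakrabarty and Samorodnitsky \cite{CS} found a dichotomy for sums of independent heavy-tailed variables which are cut off at a level growing with the sample size. Slow growth of the level gives Gaussian limits, and fast growth gives stable ones. Paulauskas \cite{P1} carried the question over to linear processes, in the following setting.

Fix $0<\a<2$. For $b\ge 2$, let $\zeta(b)$ have the density $\a x^{-\a-1}$ on $[1,b]$ and $b^{-\a}e^{b-x}$ on $(b,\infty)$. Let $\xi_j(b)$, $j\in\mathbb Z$, be independent copies of $\zeta(b)-\E\zeta(b)$. A \emph{filter} is a nonzero real sequence $\{a_j,\ j\ge0\}$ with $\sum a_j^2<\infty$; we set $a_j=0$ for $j<0$. Put
$$
X_k(b)=\sum_{j\ge 0}a_j\xi_{k-j}(b),\qquad S_k(b)=X_1(b)+\dots+X_k(b).
$$
The object of study is $S_{[nt]}(n^\g)$. The tapering is called hard if $\g<1/\a$ and soft if $\g>1/\a$.

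For filters $a_j\sim j^{-\beta}$, and under restrictions on $\beta$ and $\g$, the limits obtained in \cite{P1} are fractional Brownian motion (fBm) for hard tapering and $\a$-stable processes for soft tapering. Some intervals of $\g$ were left open. After the erratum \cite{P2}, the analysis of these filters was completed for $\g\ne1/\a$ in \cite{P3,PD}; see the account in \cite{P4}, where the filter is tapered as well. Thus the known picture for a fixed filter has two phases, which meet at $1/\a$.

We ask how much of this picture survives for a general filter. Can the transition move? Can there be several transitions? How does the limit at one value of $\g$ restrict the limits at the others?

Given a filter, we call $\g>0$ \emph{regular} if there are constants $A_n>0$ and nonrandom functions $B_n$ such that
\begin{equation}\label{conv}
\{A_n^{-1}S_{[nt]}(n^\g)-B_n(t),\ t\ge0\}\fdd\{Y_\g(t),\ t\ge0\},
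\end{equation}
where $Y_\g$ is continuous in probability and $Y_\g(1)$ is nondegenerate. Here $\fdd$ denotes convergence of finite-dimensional distributions. We say that $Y$ is \emph{of type $(p,H)$} if its finite-dimensional distributions are $p$-stable and, for each $s>0$, the processes $Y(s\,\cdot)$ and $s^HY(\cdot)$ have the same law up to a nonrandom shift. For $p=2$, a limit of this type in (\ref{conv}) is a shifted multiple of fBm with index $H$. When $H=1$, fBm means $t$ times a normal variable.

For a number $H_0$ and a measurable function $p:(0,\infty)\to[\a,2]$, define
\begin{equation}\label{psiH}
\psi(\g)=H_0+\int_0^\g\Big(1-\frac{\a}{p(s)}\Big)ds,\qquad
H(\g)=H_0+\a\int_0^\g\Big(\frac1{p(\g)}-\frac1{p(s)}\Big)ds .
\end{equation}
Note that $H=\psi-\g\psi'$ almost everywhere. We call the pair $(H_0,p)$ \emph{admissible} if $p=2$ on $(0,1/\a)$ and, for almost every $\g>0$,
\begin{equation}\label{adm}
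0<H(\g)\le\max(1,1/p(\g)).
\end{equation}
The next two theorems say that the possible phase diagrams are exactly the admissible ones.

\begin{teo}\label{thm1}
Suppose that almost every $\g>0$ is regular for a given filter. Then there is an admissible pair $(H_0,p)$ such that, for almost every $\g$, the limit $Y_\g$ is of type $(p(\g),H(\g))$ and $A_n=n^{\psi(\g)+o(1)}$.
\end{teo}

\begin{teo}\label{thm2}
For every admissible pair $(H_0,p)$ there is a filter, depending neither on $n$ nor on $\g$, with the following property. Almost every $\g>0$ is regular, with $B_n=0$ and $A_n=n^{\psi(\g)+o(1)}$, and $Y_\g$ is a symmetric process of type $(p(\g),H(\g))$. More precisely, with at most two exceptions, this is true for every $\g$ at which $\psi'(\g)=1-\a/p(\g)$ and (\ref{adm}) holds.
\end{teo}

Put $H^*=\max(1,1/\a)$. The first consequence gives sharp lower and upper bounds for the critical exponent in a two-phase theorem of the kind considered in \cite{P1}.

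\begin{cor}\label{cor1}
Let $0<H_0\le1$ and $\g_c>0$. There is a filter for which almost every $\g$ is regular, with a limit of type $(2,H_0)$ for almost all $\g<\g_c$ and an $\a$-stable limit for almost all $\g>\g_c$, if and only if
\begin{equation}\label{crit}
\frac1\a\le\g_c\le\frac{2(H^*-H_0)}{2-\a}.
\end{equation}
The Hurst index in the stable phase is then $H_0+\g_c(2-\a)/2$.
\end{cor}

The second consequence identifies the range of $\g$ in which the stability index is completely free.

\begin{cor}\label{cor2}
Let $\Gamma=2H^*/(2-\a)$ and $1/\a<\Gamma'<\Gamma$. For every measurable $p:(1/\a,\Gamma')\to[\a,2]$ there is a filter whose limit is $p(\g)$-stable for almost all $\g\in(1/\a,\Gamma')$ and Gaussian for almost all other $\g$.

The endpoints $1/\a$ and $\Gamma$ cannot be improved. If almost every $\g$ is regular, then almost all limits below $1/\a$ are Gaussian, and above $\Gamma$ the Gaussian and the $\a$-stable limits cannot both occur on sets of positive measure.
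\end{cor}

\begin{remark}
In a Gaussian phase, (\ref{psiH}) reads $H(\g)=H_0-\a\int_0^\g(1/p(s)-1/2)\,ds$. So every non-Gaussian phase of positive measure lowers the Hurst index of the later Gaussian phases. For example, let $\a=3/2$. Apart from finitely many $\g$, a single filter gives Brownian motion for $\g<1$, a $3/2$-stable process with $H=3/4$ for $1<\g<2$, and fBm with $H=1/4$ for $\g>2$.
\end{remark}

\begin{remark}
Let $\a\ge1$. For $H_0=3/2-\beta$ and $H_0=1/2$, the upper bound in (\ref{crit}) equals $(2\beta-1)/(2-\a)$ and $1/(2-\a)$, respectively. Both numbers occur in Theorem 1 of \cite{P1}. There the norming exponent $H_0+\g(2-\a)/2$ was taken for the Hurst index of the Gaussian limit and was required to be less than 1. That Hurst index is in fact $H_0$. Corollary \ref{cor1} shows that the two numbers nevertheless have an exact meaning: they are the last points at which the transition can take place.
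\end{remark}

\begin{remark}
Our statements concern finite-dimensional distributions and the two indices. We do not prescribe the whole law of $Y_\g$, and we do not describe the exceptional null set. The filters of Theorem \ref{thm2} change sign and have long runs of zeros.
\end{remark}

\begin{remark}
Dependence of a limit on a growth exponent is known for random fields as scaling transition, see \cite{PS,DP}, where the limits are computed for particular models. Several ideas in our proofs have predecessors. Relation (\ref{dil}) below is a form of Igl\'oi's dilative stability, see \cite{BKP}, and is derived in the manner of Lamperti \cite{L}. The principle that unique local limits gain an extra invariance almost everywhere is familiar from tangent measures and from Falconer's tangent fields \cite{F}. Rectangular and triangular pulses of all widths were used to build fBm in \cite{CM1,CM2}. The limits (\ref{Y}) with $p<2$ are dilated fractional stable motions \cite{PT}. Our task is to arrange such pulses in one deterministic filter which serves almost all $\g$ simultaneously.
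\end{remark}

\section{Proofs}

The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. When $\g$ is fixed, we write $b=n^\g$, $m=b^\a$ and $L=\ln n$. We have
$$
S_k(b)=\sum_{j\in\mathbb Z}d_k(j)\xi_j(b),\qquad d_k(j)=\sum_{i=1}^ka_{i-j}.
$$
Let $q(u)=\min(u^2,|u|^\a)$ and $\bar q(u)=\max(u^2,|u|^\a)$. Then
\begin{equation}\label{q}
q(x)q(u)\le q(xu)\le\bar q(x)q(u),\qquad q(x+u)\le4(q(x)+q(u)).
\end{equation}
With $\chi(x)=1-e^{\ii x}+\ii x$, define
$$
\Lambda(u)=\a\int_0^1\chi(ux)x^{-\a-1}dx+\chi(u),\qquad \lambda={\rm Re}\,\Lambda,\qquad \varphi_b(u)=\E e^{\ii u\xi_0(b)/b}.
$$
The function $\lambda$ is even, continuous, and positive away from zero. It is equivalent to $u^2/(2-\a)$ at zero and to a multiple of $|u|^\a$ at infinity. Hence $cq\le\lambda\le Cq$, and $x\mapsto\ln\lambda(e^x)$ is uniformly continuous on $\mathbb R$.

\begin{prop}\label{p1}
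For $b\ge2$ and all real $u$,
\begin{equation}\label{cf1}
1-|\varphi_b(u)|^2\le Cb^{-\a}\lambda(u),\qquad |\varphi_b(bu)|\le e^{-c\min(1,u^2)}.
\end{equation}
If $b\to\infty$ and $x=x^{(b)}\in\ell^2(\mathbb Z)$ satisfies $\|x\|_\infty=o(b)$, then
\begin{equation}\label{cf2}
\sum_j\ln\varphi_b(x_j)=-b^{-\a}\sum_j\Lambda(x_j)+o(1)\,b^{-\a}\sum_j\lambda(x_j),
\end{equation}
where $\ln\varphi_b$ is the continuous branch vanishing at zero.
\end{prop}

{\it Proof of Proposition \ref{p1}}. Let $z=\E e^{\ii u\zeta/b}-1$ and let $R$ be standard exponential. Then
\begin{equation}\label{z}
-b^\a(z-\ii u\E\zeta/b)=\a\int_{1/b}^1\chi(ux)x^{-\a-1}dx+\E\chi(u(1+R/b)).
\end{equation}
The real part of the right side is at most $\lambda(u)+C\min(1,u^2)$. Since $1-|1+z|^2\le-2{\rm Re}\,z$, the first bound in (\ref{cf1}) follows. The second holds because the density of $\zeta$ is bounded below on $[1,2]$, uniformly in $b$.

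Now let $\delta=\max(1,|u|)/b$ be small. As $|\chi'(x)|\le\min(2,|x|)$, the right side of (\ref{z}) differs from $\Lambda(u)$ by at most
$$
Cu^2b^{\a-2}+C\min(|u|,u^2)/b\le C(\delta^{2-\a}+\delta)q(u).
$$
Choose $\a/2<\tau<\min(1,\a)$. Then $\E\zeta^\tau\le C$ and $\E\zeta\le Cb^{1-\tau}$. So $|z|\le C|u|b^{-\tau}$ for $|u|\le1$, and $|z|\le C\delta^\tau$ for $|u|>1$. In both cases
$$
|\ln(1+z)-z|\le C|z|^2\le C\delta^{2\tau-\a}b^{-\a}q(u).
$$
Since $\ln\varphi_b(u)=\ln(1+z)-\ii u\E\zeta/b$, summation gives (\ref{cf2}). \halmos

We write $f=\sum_\nu\theta_\nu e_{t_\nu}$ for a finite formal linear combination of times $t_\nu\ge0$. We put $Y(f)=\sum\theta_\nu Y(t_\nu)$, $B_n(f)=\sum\theta_\nu B_n(t_\nu)$ and $d_{n,f}=\sum\theta_\nu d_{[nt_\nu]}$. By $f_s$ we denote $f$ with all its times multiplied by $s$.

\begin{prop}\label{p2}
Let $\g$ be regular, with limit $Y$, and put $v_n=b/A_n$. Then $\E e^{\ii Y(f)}=e^{-\Psi(f)}$, where $\Psi$ is continuous in the coefficients and the times, and $\Psi(0)=0$. Locally uniformly in the coefficients,
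\begin{equation}\label{Psi}
m^{-1}\sum_j\Lambda(v_nd_{n,f}(j))+\ii B_n(f)\to\Psi(f).
\end{equation}
Moreover, for nonnegative integers $k_n$ with $k_n/n\to t\ge0$,
\begin{equation}\label{R}
m^{-1}\sum_j\lambda(\theta v_nd_{k_n}(j))\to R_t(\theta):={\rm Re}\,\Psi(\theta e_t).
\end{equation}
\end{prop}

{\it Proof of Proposition \ref{p2}}. A tilde denotes the difference of two independent copies. Let $\rho_n(k)=\E\min(1,|\tilde S_k(b)|/A_n)$. By stationarity, $\rho_n(k)\le\rho_n(k+i)+\rho_n(i)$. We take $i=[nt]$ and average over $0<t<\delta$. This gives
$$
\max_{k\le\delta n}\rho_n(k)\le\frac2\delta\int_0^{2\delta}\rho_n([nt])\,dt\to\frac2\delta\int_0^{2\delta}\E\min(1,|\tilde Y(t)|)\,dt .
$$
The last expression tends to zero with $\delta$. Therefore $\tilde S_{k_n}(b)/A_n$ converges in law to $\tilde Y(t)$ whenever $k_n/n\to t$. For $k_n=1$, the second bound in (\ref{cf1}) now shows that $A_n\to\infty$.

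Next we show that $\|d_{k_n}\|_\infty=o(A_n)$. Adjacent entries of $d_k$ differ by at most $2\|a\|_\infty$. So, if one entry exceeds $\e A_n$ in modulus, then at least $c\e A_n$ entries exceed $\e A_n/2$. If this happened along a subsequence, then by (\ref{cf1}) the characteristic function of $\tilde Y(t)$ would vanish outside the origin, which is impossible.

Thus (\ref{cf2}) applies. The characteristic function of $Y(t)$ is nonzero at some $\theta>0$, and for this $\theta$ the left side of (\ref{R}) is bounded. By (\ref{q}) it is bounded for all $\theta$. Likewise $m^{-1}\sum_j\lambda(v_nd_{n,f}(j))$ is bounded, locally uniformly in the coefficients. Hence the error in (\ref{cf2}) tends to zero and the limiting characteristic functions have no zeros. Their continuous logarithms therefore converge locally uniformly, which proves (\ref{Psi}) and (\ref{R}). The continuity of $\Psi$ follows from that of $Y$. \halmos

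{\it Proof of Theorem \ref{thm1}}. We first choose a normalization which is defined for all $\g$ at once. Let
$$
F_k(v)=\sum_j\int_0^1\lambda(xvd_k(j))\frac{dx}x,\qquad V_k(z)=\ln F_k^{-1}(e^{\a z}),\qquad k\ge1.
$$
Since $d_k\ne0$, the function $F_k$ is an increasing bijection of $(0,\infty)$. Also $c\le vF_k'(v)/F_k(v)\le C$, so the functions $V_k$ have a common Lipschitz constant.

Let $\g$ be regular, and put $\bar R_t(\theta)=\int_0^1R_t(x\theta)\,dx/x$. By (\ref{q}),
\begin{equation}\label{Rb}
cq(\theta)R_t(1)\le R_t(\theta)\le C\bar q(\theta)R_t(1).
\end{equation}
For $t$ near 1 the variable $Y_\g(t)$ is nondegenerate, so $\bar R_t$ is an increasing bijection of $(0,\infty)$. By (\ref{R}) and dominated convergence, $m^{-1}F_{k_n}(\theta v_n)\to\bar R_t(\theta)$. Hence, for such $t$,
\begin{equation}\label{V}
\exp\{V_{k_n}(\g L+z_n)\}/v_n\to\bar R_t^{-1}(e^{\a z})\qquad\hbox{if } k_n/n\to t,\ z_n\to z.
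\end{equation}
Taking $k_n=n$ and $z_n=0$, we see that we may assume $v_n=\exp V_n(\g L)$. This only multiplies the limit by a constant, and it makes $\bar R_1(1)=1$.

With $z_n=\g\ln(k_n/n)$, relation (\ref{V}) shows that $v_{[tx]}/v_{[x]}$ has a finite positive limit as $x\to\infty$, for all $t$ near 1. A positive measurable function with this property is regularly varying \cite[Theorem 1.4.1]{BGT}. We define $\psi(\g)$ by calling the index $\g-\psi(\g)$, so that $A_n=n^{\psi(\g)+o(1)}$.

Let $\equiv$ denote equality up to a purely imaginary linear function of $f$. For a positive integer $s$ we have $d_{sn,f}=d_{n,f_s}$, and (\ref{Psi}) gives
\begin{equation}\label{dil}
\Psi(f_s)\equiv s^{\a\g}\,\Psi(s^{\psi(\g)-\g}f).
\end{equation}
This extends to rational $s>0$, and by continuity to all $s>0$.

Now we let $\g$ vary. For every $\g>0$ put
$$
K_n(\g,f)=n^{-\a\g}\sum_j\Lambda\big(e^{V_n(\g L)}d_{n,f}(j)\big),
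$$
$$
D_n(\g;f,f')=K_n(\g,f)+K_n(\g,f')-K_n(\g,f+f').
$$
These functions are continuous in $\g$. At each regular $\g$, by (\ref{Psi}), $D_n$ converges to
$$
D(\g;f,f')=\Psi(f)+\Psi(f')-\Psi(f+f').
$$
Fix a real $z$. Translation preserves Lebesgue measure and is continuous for local convergence in measure. So $D_n(\g+z/L;f,f')\to D(\g;f,f')$ locally in measure. On the other hand, we have the identity
$$
D_n(\g+z/L;f,f')=e^{-\a z}D_n(\g;x_nf,x_nf'),\qquad x_n=e^{V_n(\g L+z)-V_n(\g L)}.
$$
At a regular $\g$, (\ref{V}) gives $x_n\to x=\bar R_1^{-1}(e^{\a z})$. We compare the two limits for rational $z$ and for $f,f'$ with rational coefficients and times, and then use continuity. It follows that, for almost every $\g$,
\begin{equation}\label{D}
D(\g;xf,xf')=\bar R_1(x)D(\g;f,f')\qquad\hbox{for all } x>0 \hbox{ and all } f,f'.
\end{equation}

For $f'=-f$ this says that ${\rm Re}\,\Psi(xf)=\bar R_1(x){\rm Re}\,\Psi(f)$. In particular $\bar R_1$ is multiplicative. Thus $\bar R_1(x)=x^{p}$, where $p=p(\g)\in[\a,2]$ by (\ref{Rb}). By (\ref{D}), the function $f\mapsto\Psi(xf)-x^p\Psi(f)$ is additive, continuous and purely imaginary. Hence $\Psi(xf)\equiv x^p\Psi(f)$, which means that $Y_\g$ is $p$-stable. By (\ref{dil}) it is of type $(p,H)$, where
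\begin{equation}\label{H}
H=\psi(\g)-\g+\a\g/p(\g).
\end{equation}
Continuity at $t=0$ forces $H>0$. The process $\tilde Y_\g$ has stationary increments. For jointly symmetric $p$-stable variables, the scale parameter raised to the power $\min(1,p)$ is subadditive. Therefore $2^{H\min(1,p)}\le2$, and (\ref{adm}) holds.

By (\ref{V}), $V_n(\g L+1)-V_n(\g L)\to\a/p(\g)$ boundedly and almost everywhere. In particular, $p$ is measurable. For regular $\g_1<\g_2$,
$$
\int_{\g_1}^{\g_2}\big(V_n(\g L+1)-V_n(\g L)\big)d\g=\frac{V_n(\g_2L)-V_n(\g_1L)+O(1)}L\to\g_2-\psi(\g_2)-\g_1+\psi(\g_1).
$$
Together with (\ref{H}), this proves both formulas in (\ref{psiH}), with some constant $H_0$.

It remains to show that $p(\g)=2$ for $\g<1/\a$. Let $k_n=[\sqrt{mn}]$, so that $m=o(k_n)$ and $k_n=o(n)$. Fix $\e>0$. By (\ref{R}), only $O(m)$ indices satisfy $v_n|d_n(j)|>\e/2$. So, for large $n$, if $v_n|d_n(j)|>\e$, then $|d_n(j)-d_n(j-k)|\ge|d_n(j)|/2$ for at least half of the integers $1\le k\le k_n$. Also,
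$$
d_n(j)-d_n(j-k)=d_k(j)-d_k(j-n).
$$
Averaging over $k$ and using (\ref{q}), we get
$$
m^{-1}\sum_{j:\,v_n|d_n(j)|>\e}q(v_nd_n(j))\le64\max_{k\le k_n}m^{-1}\sum_jq(v_nd_k(j)).
$$
The right side tends to zero, by (\ref{R}) with $t=0$. Since $\e$ is arbitrary and $\lambda(u)\sim u^2/(2-\a)$ at zero, $R_1(\theta)=\theta^2R_1(1)$. Hence $p(\g)=2$. \halmos

We turn to the construction. Fix an admissible pair. The sequence of partial sums of the filter will consist of isolated pulses. Among the pulses of width $N$, the $i$th largest will have height close to $N^{\omega(\ln i/\ln N)}$, where
$$
\omega(r)=\psi(\g)-\g,\qquad r=\a\g-1\ge-1 .
$$
Almost everywhere, $\omega'=-1/p$ and $H=\omega+(1+r)/p$. On $[-1,0]$ we have $\omega(r)=H_0-(1+r)/2$. Let
$$
W(l,y)=l\,\omega(y/l),\qquad l>0,\ y\ge-l.
$$
Its partial derivatives are $W_l=H-1/p$ and $W_y=-1/p$, so $W$ is Lipschitz.

The shape of a pulse is decided by the sign of $\Phi(r)=\omega(r)+r$. For almost all $r>0$,
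$$
\Big(\frac{\Phi}{1+r}\Big)'=\frac{1-H}{(1+r)^2},\qquad\Big(\frac\Phi r\Big)'=\frac{1/p-H}{r^2},\qquad\Phi=r(1-H)-(1+r)(1/p-H).
$$
By the last identity and (\ref{adm}), $H\le1$ where $\Phi\ge0$, and $H\le1/p$ where $\Phi\le0$. In particular, $\Phi(r)/r$ is nondecreasing on each component of the open set $\{r>0:\Phi(r)<0\}$. Such a component cannot start at a positive point, since $\Phi$ would vanish there. So this set is $(0,r_*)$ for some $r_*\in[0,\infty]$, and $\Phi(r)/(1+r)$ is nonnegative and nondecreasing on $[r_*,\infty)$.

With $r=y/l$ we have $W(l,y)+y=y\Phi(r)/r=(l+y)\Phi(r)/(1+r)$. It follows that, for $0<l'\le l$,
\begin{equation}\label{Wmon}
\begin{array}{ll}
W(l,y)\le W(l',y)&\hbox{if }0<y\le r_*l,\\[1mm]
W(l,y)\le W(l',y+l-l')+l-l'\quad&\hbox{if }y\ge r_*l.
\end{array}
\end{equation}

We smooth $W$ and make its inequalities strict. Let $\eta=(1/\a-1/2)/4$ and $\mu=1/2+2\eta$. For $0<\kappa\le1/4$, $l\ge1$ and $y\ge0$, put
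$$
w(l)=l^{1-\kappa},\qquad\bar W(l,y)=\int_0^1W(l,y+sw(l))\,ds.
$$
Then $|\bar W+\mu y|\le C_0(l+y)$, where $C_0$ does not depend on $\kappa$. Fix $\kappa$ with $\kappa C_0\le\eta$, and define
$$
U(l,y)=(1-\epsilon)\bar W(l,y)-\epsilon\mu y-Kw(l),\qquad\epsilon=(l+y)^{-\kappa}.
$$
The constant $K$ is chosen in Proposition \ref{p3}. The function $U$ is continuously differentiable, and
\begin{equation}\label{U}
-1/\a+\eta\epsilon\le U_y\le-1/2-\eta\epsilon,\qquad|U-W|\le Cw(l+y).
\end{equation}

Put
$$
h_l(x)=e^{U(l,\ln x)}\quad(x\ge1),\qquad G_l(v)=\sum_{i\ge1}\lambda(vh_l(i)).
$$
Let $v>0$, $y_0\ge0$ and $\vartheta=ve^{U(l,y_0)}$. We integrate the bounds for $U_y$, using $q(x)\le x^\a$ to the left of $y_0$ and $q(x)\le x^2$ to the right. This gives
\begin{equation}\label{term}
q(vh_l(i))\le\bar q(\vartheta)\,\frac{e^{y_0}}i\,\exp\{-\a\eta|w(l+\ln i)-w(l+y_0)|\}.
\end{equation}
Summing this bound, and keeping only the terms $i\le e^{y_0}$ for a lower bound, we obtain
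\begin{equation}\label{G}
c\,e^{y_0}q(\vartheta)\le G_l(v)\le C(l+y_0)e^{y_0}\bar q(\vartheta).
\end{equation}
If $y_0=0$, then $\bar q(\vartheta)$ may be replaced by $\vartheta^2$ in (\ref{term}) and (\ref{G}). In particular, $\sum_ih_l(i)^2<\infty$. Finally, let
$$
\mathcal B_l=\{i\ge1:\ \ln i\le r_*l-w(l)\},\qquad\mathcal T_l=\{i\ge1:\ \ln i\ge r_*l\}.
$$

\begin{prop}\label{p3}
If $K$ is large enough, the following holds for $1\le l'\le l$ and $v>0$, both for $\phi=q$ and for $\phi(x)=x^2$. With $\delta=w(l)-w(l')$,
$$
\sum_{i\in\mathcal B_l}\phi(vh_l(i))\le e^{-\a\delta}\sum_{i\in\mathcal B_l}\phi(vh_{l'}(i)),\qquad
e^{l-l'}\sum_{i\in\mathcal T_l}\phi(ve^{l'-l}h_l(i))\le2e^{-\a\delta}\sum_{i\in\mathcal T_l}\phi(vh_{l'}(i)).
$$
\end{prop}

{\it Proof of Proposition \ref{p3}}. The constants in this proof do not depend on $K$. Let $y=\ln i$. We apply (\ref{Wmon}) at the points $y+sw(l)$, average over $s$, and use the Lipschitz property of $W$. This shows that the two inequalities (\ref{Wmon}) hold for $\bar W$ with an extra term $C\delta$, for $i\in\mathcal B_l$ and $i\in\mathcal T_l$ respectively.

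We pass from $\bar W$ to $U$. In the first case the change of $\epsilon$ adds at most
$$
C_0(l'+y)\big((l'+y)^{-\kappa}-(l+y)^{-\kappa}\big)\le C\int_{l'}^lx^{-\kappa}dx\le C\delta.
$$
In the second case $\epsilon$ is the same at both points, and the added term is $\epsilon(\mu-1)(l-l')\le C\delta$. The term $-Kw(l)$ subtracts $K\delta$. So, for large $K$,
$$
h_l(i)\le e^{-\delta}h_{l'}(i)\quad(i\in\mathcal B_l),\qquad e^{l'-l}h_l(i)\le e^{-\delta}h_{l'}(ie^{l-l'})\quad(i\in\mathcal T_l).
$$
It remains to use two facts. First, $\phi(e^{-\delta}x)\le e^{-\a\delta}\phi(x)$. Second, for a nonnegative decreasing function $u$ and $x\ge1$,
$$
x\sum_{i\ge i_0}u(ix)\le2[x]\sum_{i\ge i_0}u(i[x])\le2\sum_{i\ge i_0}u(i).
$$
\halmos

Now we define the filter. Let $l_k=\sqrt k$ and $N_k=e^{l_k}$ for $k\ge1$. To each $(k,i)$ with $i\in\mathcal B_{l_k}\cup\mathcal T_{l_k}$ we attach a pair of pulses of opposite signs,
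$$
j\mapsto\pm h_{l_k}(i)\,g\big((j-x^\pm_{k,i})/N_k\big).
$$
Here $g$ is the \emph{box} $\mathbf 1_{[-1,1]}$ if $i\in\mathcal B_{l_k}$, and the \emph{tent} $(1-|x|)_+$ if $i\in\mathcal T_{l_k}$. There are countably many pulses. We choose their integer centres $x^\pm_{k,i}$ one after another, so that the intervals of radius $2N_k^2$ around them are disjoint and lie in $(0,\infty)$.

Let $\sigma_j$ be the sum of all pulses at $j$, and set
$$
a_j=\sigma_j-\sigma_{j-1},\qquad\hbox{so that}\qquad d_k(j)=\sigma_{k-j}-\sigma_{-j}.
$$
This is a filter, since Proposition \ref{p3} with $l'=1$ gives
$$
\sum_ja_j^2\le C\sum_k\Big(\sum_{i\in\mathcal B_{l_k}}h_{l_k}(i)^2+N_k^{-1}\sum_{i\in\mathcal T_{l_k}}h_{l_k}(i)^2\Big)\le C\sum_ke^{-\a w(l_k)}\sum_ih_1(i)^2<\infty.
$$

From now on, fix $\g$ at which $\psi'(\g)=1-\a/p(\g)$ and (\ref{adm}) holds. Assume that $r=\a\g-1$ is neither 0 nor $r_*$; these are the two exceptions in Theorem \ref{thm2}. We write $p=p(\g)$, $H=H(\g)$, $r_+=\max(r,0)$ and $w_n=w(L)$.

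\begin{prop}\label{p4}
Fix $M>0$. As $n\to\infty$, the following statements hold uniformly for $|l-L|\le Mw_n$ and $|\ln v+L\omega(r)|\le Mw_n$.

(a) For some $y_0=r_+L+O(w_n)$, the terms of $G_l(v)$ with $|\ln i-y_0|\ge w_n/2$ add up to at most $Ce^{-c\sqrt L}G_l(v)$.

(b) $G_{l+s}(xv)/G_l(v)\to|x|^pe^{(pH-1)s}$, uniformly for bounded real $s$ and $x$.
\end{prop}

{\it Proof of Proposition \ref{p4}}. If $r>0$, choose $y_0$ so that $\vartheta=ve^{U(l,y_0)}=1$. By (\ref{U}) this is possible, and $y_0=rL+O(w_n)$. If $r<0$, take $y_0=0$; then $\vartheta=e^{rL/2+O(w_n)}\to0$. For $|\ln i-y_0|\ge w_n/2$ we have
$$
|w(l+\ln i)-w(l+y_0)|\ge cL^{1-2\kappa}\ge c\sqrt L.
$$
Use this bound for one half of the exponent in (\ref{term}), sum over $i$, and compare with the lower bound in (\ref{G}). This proves (a).

Since $G_l(xv)\le C|x|^\a G_l(v)$ for $|x|\le1$, it is enough to prove (b) for $x=e^z$ with bounded $z$. For bounded $y/l$, differentiation gives
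\begin{equation}\label{grad}
U_y=l^\kappa\big(\omega(y/l+l^{-\kappa})-\omega(y/l)\big)+O(l^{-\kappa}),\qquad U_l=\omega(y/l)-(y/l)U_y+O(l^{-\kappa}).
\end{equation}

Let $r>0$. If $l=L+O(w_n)$ and $y=rL+O(w_n)$, then $y/l=r+O(l^{-\kappa})$. As $\omega$ is differentiable at $r$, (\ref{grad}) shows that $U_y\to-1/p$ and $U_l\to H-1/p$ uniformly in such a region. Put $y_1=pz+(pH-1)s$. Then, uniformly for $|y-y_0|\le w_n$,
$$
z+U(l+s,y+y_1)=U(l,y)+o(1).
$$
The point $y_0$ which belongs to $(l+s,e^zv)$ differs from that of $(l,v)$ by $O(1)$. So (a) and the uniform continuity of $\ln\lambda(e^{\,\cdot})$ allow us to replace sums by integrals as follows:
$$
G_{l+s}(e^zv)\sim\int_{y_0-w_n}^{y_0+w_n}e^{y+y_1}\lambda\big(ve^{z+U(l+s,y+y_1)}\big)dy\sim e^{y_1}\int_{y_0-w_n}^{y_0+w_n}e^y\lambda\big(ve^{U(l,y)}\big)dy\sim e^{y_1}G_l(v).
$$

Let $r<0$, so that $p=2$ and $H=H_0$. Since $\vartheta\to0$, part (a) gives
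$$
G_l(v)\sim\frac{v^2}{2-\a}\sum_{\ln i\le w_n}h_l(i)^2.
$$
By (\ref{grad}), $U_l\to\omega(0)=H_0-1/2$ uniformly for $0\le y\le w_n$. This proves (b) in this case too. \halmos

{\it Proof of Theorem \ref{thm2}}. The function $G_L$ is continuous, vanishes at zero and is unbounded. So we can choose $v_n>0$ with
$$
nG_L(v_n)=m/L,\qquad\hbox{that is,}\qquad G_L(v_n)=n^r/L.
$$
We apply (\ref{G}) with $y_0=r_+L$, using its form with $\vartheta^2$ if $r<0$. Together with (\ref{U}), it gives
\begin{equation}\label{vn}
\ln v_n=-L\omega(r)+O(w_n),\qquad b/v_n=n^{\psi(\g)+o(1)}.
\end{equation}
Iterating Proposition \ref{p4}(b) in steps of bounded size, we get, for each fixed $M$ and uniformly in $|s|,|z|\le Mw_n$,
\begin{equation}\label{pot}
\frac nm\,G_{L+s}(e^zv_n)=\frac1L\exp\{(pH-1)s+pz+o(1)(1+|s|+|z|)\}.
\end{equation}

If $r_+<r_*$, we call the box the \emph{leading shape} and put $\bar H=1/p$. Otherwise the tent is the leading shape and $\bar H=1$. In all cases $H\le\bar H$. For $r>0$ this was shown above. For $r<0$ it follows from (\ref{adm}) and from $\Phi(0)=H_0-1/2$. When $l=L+O(w_n)$, every index $i$ which does not carry a pulse of the leading shape satisfies
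\begin{equation}\label{far}
|\ln i-r_+L|\ge cL.
\end{equation}

Fix $f$ and a large number $T$. We study $Z_n=(v/b)\sum_jd_{n,f}(j)\xi_j(b)$, where $v=v_n$ until further notice. It is linear in $\sigma$, so we can split it according to five groups of pairs of pulses:
\begin{itemize}
\item[I.] $l_k<L-T$;
\item[II.] $l_k>L+w_n$;
\item[III.] $L-T\le l_k\le L+w_n$, not of the leading shape;
\item[IV.] $|l_k-L|\le T$, of the leading shape;
\item[V.] $L+T<l_k\le L+w_n$, of the leading shape.
\end{itemize}
One pulse contributes to $d_{n,f}$ an integer translate of $\pm h_{l_k}(i)\Delta_k$, where
$$
\Delta_k(j)=\sum_\nu\theta_\nu\Big(g\Big(\frac{[nt_\nu]-j}{N_k}\Big)-g\Big(\frac{-j}{N_k}\Big)\Big)
$$
and $g$ is the shape of the pulse. In groups II--V these contributions have disjoint supports for large $n$, because $N_k^2\ge e^{-2T}n^2$. Hence the part of $Z_n$ coming from one of these groups has the characteristic function
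\begin{equation}\label{prod}
\theta\mapsto\prod_{(k,i)}\prod_j|\varphi_b(\theta vh_{l_k}(i)\Delta_k(j))|^2 .
\end{equation}
We call
$$
Q=m^{-1}\sum_{(k,i)}\sum_j\lambda(vh_{l_k}(i)\Delta_k(j))
$$
the \emph{size} of the group. By (\ref{cf1}), the product (\ref{prod}) is at least $1-C\bar q(\theta)Q$. So a group of small size is small in probability. Counting the nonzero values of $\Delta_k$, we find that
\begin{equation}\label{shape}
\sum_j\lambda(x\Delta_k(j))\le\left\{\begin{array}{ll}C\min(N_k,n)\,q(x)&\hbox{for a box},\\ CN_k\,q(x\min(1,n/N_k))&\hbox{for a tent}.\end{array}\right.
\end{equation}

{\it Group I.} The sum $\sigma'$ of these pulses belongs to $\ell^2$. Its contribution to $S_k(b)$ is $X'_k-X'_0$, where $X'_k=\sum_j\sigma'_j\xi_{k-j}(b)$ is a stationary sequence. So it is enough to bound $vX'_0/b$. Its characteristic function is again a product over pairs, and the corresponding size is at most
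$$
Cm^{-1}\sum_{l_k<L-T}N_kG_{l_k}(v).
$$
The function $x\mapsto W(x,1+r-x)=x\psi(\g/x)-\g$ has the derivative $H(\g/x)>0$ almost everywhere, and the derivative $H$ at $x=1$. Hence, for $1\le l\le L$ and $y=\ln m-l$, (\ref{vn}) gives
$$
\ln v_n+W(l,y)\le-c(L-l)+Cw_n.
$$
We apply (\ref{G}) with $y_0=\max(y,0)$, together with (\ref{U}). If $y<0$, we use the form with $\vartheta^2$ and the identity $W(l,y)=W(l,0)-y/2$. In both cases, for a sufficiently large fixed $M$,
$$
m^{-1}e^lG_l(v_n)\le e^{-w_n}\qquad\hbox{for }1\le l\le L-Mw_n.
$$
At most $L^2$ of the $l_k$ lie in this range. For the remaining terms we use (\ref{pot}) and the fact that a unit interval contains $O(L)$ of these $l_k$. Thus the size of group I is at most $Ce^{-pHT/2}+o(1)$, with $C$ independent of $T$.

{\it Group II.} By (\ref{shape}) and Proposition \ref{p3} with $l'=L$, the size is at most
$$
\frac CL\sum_{l_k>L+w_n}e^{-\a(w(l_k)-w(L))}.
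$$
This tends to zero. Indeed, the $O(L^2)$ terms with $l_k\le2L$ are at most $e^{-c\sqrt L}$, and the others are at most $e^{-cw(l_k)}$.

{\it Group III.} For $l_k\le L$ we use (\ref{shape}), (\ref{far}) and Proposition \ref{p4}(a). For $l_k>L$ we do the same after applying Proposition \ref{p3} with $l'=L$, which keeps the set of indices $i$ unchanged. For fixed $T$, the size is $O(L^2e^{-c\sqrt L})$.

{\it Group IV.} The heights in groups IV and V are at most $n^{H_0-1/2+o(1)}$. This is $o(b/v_n)$ because $\psi(\g)\ge H_0$. So (\ref{cf2}) applies to both groups, and (\ref{prod}) at $\theta=1$ equals $\exp\{-(2+o(1))Q\}$. By (\ref{far}) and Proposition \ref{p4}(a), we may extend the sum in $Q$ to all $i\ge1$. Proposition \ref{p4}(b) then gives, for group IV,
$$
2Q=\frac2{nL}\sum_{|l_k-L|\le T}e^{(pH-1)(l_k-L)}\sum_j|\Delta_k(j)|^p+o(1).
$$
Here $l_{k+1}-l_k\sim1/(2L)$, so this is a Riemann sum. It converges to
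\begin{equation}\label{Y}
J_T(f)=4\int_{-T}^T\int_{\mathbb R}\Big|\sum_\nu\theta_\nu\big(g(e^{-s}(t_\nu-x))-g(-e^{-s}x)\big)\Big|^pdx\ e^{(pH-1)s}\,ds .
\end{equation}

{\it Group V.} Put $\Pi_l(v)=m^{-1}nG_l(v)$ if the box is leading, and $\Pi_l(v)=m^{-1}e^lG_l(ve^{L-l})$ if the tent is leading. By (\ref{shape}), the size of the group is at most $C\sum\Pi_{l_k}(v)$, summed over $L+T<l_k\le L+w_n$. By (\ref{pot}), for both shapes,
\begin{equation}\label{Pi}
\Pi_{L+s}(v_n)=L^{-1}\exp\{-p(\bar H-H)s+o(1)(1+s)\},\qquad0\le s\le w_n.
\end{equation}

Suppose first that $H<\bar H$. Then the size of group V is at most $Ce^{-cT}$ for large $n$. We let $n\to\infty$ and then $T\to\infty$, and obtain (\ref{conv}) with $A_n=b/v_n$, $B_n=0$ and
$$
\E e^{\ii Y_\g(f)}=e^{-J_\infty(f)}.
$$
The inner integral in (\ref{Y}) is $O(e^s)$ for $s<0$ and $O(e^{(1-p\bar H)s})$ for $s>0$. So $J_\infty(f)$ is finite, and clearly $J_\infty(e_1)>0$. Changes of variables show that $Y_\g$ is symmetric $p$-stable and $H$-self-similar with stationary increments. Since $H>0$, it is continuous in probability.

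Suppose now that $H=\bar H$. Then group V dominates, and we change the normalization. Let
$$
\Sigma_n(v)=\sum_{L<l_k\le L+w_n}\Pi_{l_k}(v).
$$
By (\ref{Pi}), $\Sigma_n(v_n)\to\infty$ and $\ln\Sigma_n(v_n)=o(w_n)$. For $0<x\le1$ we have $cx^2\Sigma_n(v)\le\Sigma_n(xv)\le Cx^\a\Sigma_n(v)$. So there is $v'_n$ with
$$
\Sigma_n(v'_n)=1/4,\qquad v'_n/v_n\to0,\qquad\ln(v'_n/v_n)=o(w_n).
$$
We take $v=v'_n$ and $A_n=b/v'_n=n^{\psi(\g)+o(1)}$. For fixed $T$ the sizes of groups I--IV were bounded at $v_n$, so they tend to zero at $v'_n$. For the same reason, the terms of $\Sigma_n(v'_n)$ with $l_k\le L+T$ add up to $o(1)$. Proposition \ref{p4} applies to all $l_k$ of group V, with either of the arguments $v'_n$ and $v'_nn/N_k$.

If the box is leading and $e^T>\max t_\nu$, then $\Delta_k$ consists of two disjoint translates of the sequence $\sum_\nu\theta_\nu\mathbf 1_{[1\le j\le[nt_\nu]]}$, with opposite signs. If the tent is leading, then $|\Delta_k|=|\sum_\nu\theta_\nu[nt_\nu]|/N_k$ at $2N_k+O(n)$ points, and $\Delta_k=O(n/N_k)$ at the remaining $O(n)$ points of its support. Put
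$$
J(f)=\int_0^\infty\Big|\sum_\nu\theta_\nu\mathbf 1_{[x\le t_\nu]}\Big|^pdx\quad\hbox{for the box},\qquad J(f)=\Big|\sum_\nu\theta_\nu t_\nu\Big|^p\quad\hbox{for the tent}.
$$
By (\ref{far}) and Proposition \ref{p4}, the pairs of width $N_k$ contribute
$$
\big(2J(f)+O(e^{-T})+o(1)\big)\,\Pi_{l_k}(v'_n)
$$
to the size of group V, uniformly in $k$. Hence $2Q=J(f)+O(e^{-T})+o(1)$. Since $T$ is arbitrary, (\ref{conv}) holds with $\E e^{\ii Y_\g(f)}=e^{-J(f)}$. For the box, $Y_\g$ is a symmetric $p$-stable L\'evy motion, of type $(p,1/p)$. For the tent, $Y_\g(t)$ is $t$ times a symmetric $p$-stable variable, of type $(p,1)$. In both cases this is the required type. \halmos

{\it Proof of Corollary \ref{cor1}}. Let $p=2$ on $(0,\g_c]$ and $p=\a$ on $(\g_c,\infty)$. By (\ref{psiH}), $H=H_0$ on the first interval and $H=H_0+\g_c(1-\a/2)$ on the second. So the pair $(H_0,p)$ is admissible exactly when (\ref{crit}) holds. It remains to apply Theorems \ref{thm1} and \ref{thm2}. \halmos

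{\it Proof of Corollary \ref{cor2}}. Let $s_0=1-\a/2$, so that $s_0\Gamma=H^*$. Extend $p$ by the value 2, and put $u=\a(1/p-1/2)\in[0,s_0]$. Take $H_0=s_0(\Gamma-\Gamma')+\int_0^\infty u(s)\,ds$. Then
$$
H(\g)=s_0(\Gamma-\Gamma')+\g u(\g)+\int_\g^\infty u(s)\,ds>0.
$$
Since $u$ vanishes outside $(1/\a,\Gamma')$, we have
$$
(\g-1/\a)u(\g)+\int_\g^\infty u(s)\,ds\le s_0(\Gamma'-1/\a).
$$
Therefore $H(\g)\le H^*+1/p(\g)-1/\a\le\max(1,1/p(\g))$, and Theorem \ref{thm2} gives the required filter.

The statement about $\g<1/\a$ is part of Theorem \ref{thm1}. Now let $\g>\Gamma$ be a point at which the conclusion of that theorem and (\ref{adm}) hold, and recall that $0\le\psi'\le s_0$. If $p(\g)=2$, then $H(\g)>0$ means $\psi(\g)>s_0\g$, and so $\psi(\Gamma)>H^*$. If $p(\g)=\a$, then $\psi(\Gamma)\le\psi(\g)=H(\g)\le H^*$. These two conclusions exclude each other. \halmos

\end{document}
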